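\documentclass[conference,onecolumn,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{construction}{Construction}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Alice}{\mathsf{Alice}}
\newcommand{\Bob}{\mathsf{Bob}}
\newcommand{\ver}{\mathsf{ver}}
\newcommand{\syn}{\mathsf{syn}}
\newcommand{\Hmin}{\tilde{H}_\infty}

\title{The Min-Entropy Threshold for One-way Secret Key Agreement from Noisy Secrets Against Active Adversaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alice and Bob hold two close readings of a partially leaked secret, and want to derive a key by sending one message over a channel that Eve controls. We consider protocols that must work for every source of min-entropy $m$, with errors that may depend on the secret. Without errors, the threshold for $m$ is known to be half the length of the secret. We find the threshold for \emph{every finite error model}, up to an additive term that is doubly logarithmic in the number of possible secrets and linear in the security parameter. It is $\max\{\frac12\log N,\log D\}$, where $N$ counts the pairs of secrets that Bob can confuse, and $D$ is the largest number of secrets confusable with a single one. For a fraction $\tau<1/4$ of bit flips, the threshold entropy rate is exactly $(1+h_2(2\tau))/2$. The general protocol is not explicit. For Hamming errors on $n$ symbols of length $\omega(\log n)$, we also determine the optimal key rate on both sides of the threshold, and attain it in polynomial time. If vanishing decoding error is allowed, this rate jumps from $0$ to $\tau/2$ at the threshold.
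\end{abstract}

\section{Introduction}

Information theoretic secret key agreement (SKA) turns correlated data into a key that is hidden from a computationally unbounded adversary. In the source model of Maurer~\cite{Mau93} and Ahlswede and Csisz\'ar~\cite{AC93}, the data of Alice, Bob and Eve are random variables $X$, $Y$ and $Z$. A protocol is \emph{one-way} (OW-SKA) if it consists of one message from Alice to Bob. This is the only option when Bob is Alice at a later time, as when a key is recovered from a second biometric reading and a stored string.

The designer of such a protocol seldom knows how $Z$ was obtained. The usual assumptions are then that $X$ has min-entropy at least $m$ given $Z$, and that $Y$ is close to $X$~\cite{DORS08}. We ask when these two assumptions suffice for a one-way protocol, and how long the key can be.

\emph{Adversaries.} An active adversary can replace Alice's message, and a protocol is \emph{robust} if Bob detects this. Robustness is called \emph{post-application} if it holds even when Eve has seen Alice's key. Robust one-way protocols under the above assumptions are also known as robust fuzzy extractors~\cite{BDKOS05,DKKRS12}. We allow no shared key, common random string or random oracle. For an $n$-bit secret with $X=Y$, Dodis and Spencer~\cite{DS02} and Dodis and Wichs~\cite{DW09} showed that one-message authentication needs $m>n/2$. That bound does not say what errors cost.

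\emph{Constructions.} For $X=Y$, Dodis et al.~\cite{DKKRS12} extract about $2m-n$ bits, and Kanukurthi and Reyzin~\cite{KR08} extract about $m-n/2$ bits with post-application robustness. With errors, these constructions pay once for reconciliation and again for Eve's influence on the string that Bob reconstructs. Panja, Jiang and Safavi-Naini~\cite{PJS23} proposed to let a single hash value serve as both the reconciliation message and the authentication tag. Bob searches for a matching string in a list of candidates determined by $Y$. They also formalized message authentication codes (MACs) in which the two parties have different, correlated keys. We determine how much min-entropy such a MAC needs for an arbitrary system of lists, and show that a single hash value, suitably chosen, meets this limit.

\subsection*{Our Work}

Call two values of $X$ \emph{confusable} if some value of $Y$ is compatible with both. Let $Q$ be the number of values of $X$, let $N$ be the number of ordered confusable pairs, and let $D$ be the largest number of values confusable with a single one. Put
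\begin{equation}\label{eq:mstar}
m^*=\max\{\tfrac12\log N,\ \log D\}.
\end{equation}

1) \emph{The threshold is $m^*$ in every finite error model.} Theorem~\ref{thm:general} gives a non-explicit, post-application robust protocol with no decoding error, security $2^{-\lambda}$, and any key length up to
\[
\min\{2m-\log N,\ m-\log D\}-3\lambda-\log\log Q-13 .
\]
Theorem~\ref{thm:mac} shows that if $m\le m^*-9$, then no MAC authenticates even one bit for all sources of min-entropy $m$, with small constant errors. This rules out robust agreement on a six-bit key.

For $\tau n$ bit flips with $\tau<1/4$, the threshold entropy rate is therefore $(1+h_2(2\tau))/2$, where $h_2$ is the binary entropy function. The Gilbert--Varshamov quantity $h_2(2\tau)$ is exact here, although the best rate of a binary code that corrects these errors is unknown.

2) \emph{The optimal key rate for large alphabets.} Let $X$ have $n$ symbols of $b$ bits, where $b/\log(2n)\to\infty$. Let its entropy rate be $\rho$, and let a fraction $\tau<1/2$ of the symbols be in error. Theorem~\ref{thm:rate} shows that the best key rate with vanishing errors is
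\[
R=\begin{cases}
0,&\rho<\frac12+\tau,\\[1mm]
\rho-\tau-\dfrac{(1-\tau)(1-\rho)}{1-2\tau},&\rho>\frac12+\tau .
\end{cases}
\]
As $\rho$ decreases to $\frac12+\tau$, the second expression tends to $\tau/2$, so the rate is discontinuous when $\tau>0$. If Bob must never fail to decode, the best rate above the threshold is $2\rho-1-2\tau$. Both rates are attained by an explicit, polynomial-time, post-application robust protocol. Its errorless case has twice the rate of~\cite{KR08}.

\subsection{Related work}

For one known memoryless distribution $P_{XYZ}$, feasibility against active adversaries is governed by simulatability~\cite{MW03}. Our impossibility results concern protocols that must work for all sources of a given min-entropy, and do not restrict protocols designed for a particular $P_{XYZ}$. The half-entropy barrier can also be avoided through interaction~\cite{RW04,DW09,KR09}, a common random string that is independent of the source~\cite{CDFPW08}, or a random oracle~\cite{BDKOS05}. Fuller, Reyzin and Smith~\cite{FRS20} study feasibility against passive adversaries. Aggarwal and Golovnev~\cite{AG15} prove lower bounds for multiple-use MACs with identical weak keys. To our knowledge, matching bounds for robust one-way protocols were not known for any positive rate of Hamming errors.

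\smallskip\noindent
\textbf{Organization.} Section~\ref{sec:pre} gives definitions and tools. Section~\ref{sec:general} presents the general protocol, and Section~\ref{sec:lower} proves the matching entropy requirement. Section~\ref{sec:large} treats large alphabets. Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}\label{sec:pre}

Logarithms are in base $2$. We write $U_\ell$ for an independent uniform $\ell$-bit string, $\Delta(\cdot\,;\cdot)$ for statistical distance, and $[x]_{1\cdots j}$ for the first $j$ bits of $x$. Strings of $j$ bits are identified with $GF(2^j)$ through a fixed basis. Shannon entropy is $H$, and
\[
\Hmin(X|Z)=-\log \E_{z\leftarrow Z}\max_x\Pr[X=x\mid Z=z].
\]
Conditioning on $d$ further bits lowers $\Hmin$ by at most $d$~\cite[Lemma 2.2]{DORS08}.

We use two standard inequalities. Hoeffding's inequality~\cite{Hoe63} says that the average of $j$ independent mean-zero variables, each confined to an interval of length one, exceeds $\eta>0$ with probability at most $\exp(-2j\eta^2)$. Han's inequality~\cite{Han78} implies that, for $X_J=(X_i)_{i\in J}$ and $1\le j\le|J|$,
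\begin{equation}\label{eq:han}
H(X_J|C)\le\frac{|J|}{j}\max_{I\subseteq J,\ |I|=j}H(X_I|C).
\end{equation}

\begin{lemma}\label{lem:tail}
If $W$ is a sum of independent $[0,1]$-valued variables and $\E W\le\mu$, then $\Pr[W\ge2\mu+A]\le2^{-A}$.
\end{lemma}
\begin{proof}
Each summand satisfies $\E2^{W_i}\le1+\E W_i\le4^{\E W_i}$. Apply Markov's inequality to $2^W$.
\end{proof}

In a robust protocol the public tag depends on the seed that is used to extract the key. The following form of the Leftover Hash Lemma allows this. Its proof is the usual collision argument.

\begin{lemma}\label{lem:lhl}
Let $\Hmin(X|Z)\ge m$, and let $S$ be independent of $(X,Z)$. Let $f(x,s)\in\{0,1\}^p$ and $g(x,s)\in\{0,1\}^\ell$. Suppose that $\eta\ge0$ and that, for all $x\ne x'$,
\[
\Pr[f(x,S)=f(x',S),\ g(x,S)=g(x',S)]\le2^{-\ell}\Pr[f(x,S)=f(x',S)]+\eta .
\]
Then $\Delta\big(g(X,S),f(X,S),S,Z;\,U_\ell,f(X,S),S,Z\big)\le\frac12\sqrt{2^{p+\ell}(2^{-m}+\eta)}$.
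\end{lemma}
\begin{proof}
Fix $Z=z$ and $S=s$. Let $P(u,k)$ be the law of $(f(X,s),g(X,s))$, with marginal $P(u)$. Then
\[
\sum_{u,k}\big(P(u,k)-2^{-\ell}P(u)\big)^2=\sum_{u,k}P(u,k)^2-2^{-\ell}\sum_uP(u)^2 .
\]
The sums on the right are collision probabilities for two independent samples of $X$ given $z$. On averaging over $s$, equal samples contribute at most $\max_x\Pr[X=x|Z=z]$, and unequal samples at most $\eta$. The average over $s$ and $z$ is thus at most $2^{-m}+\eta$. The Cauchy--Schwarz and Jensen inequalities finish the proof.
\end{proof}

\subsection{One-way secret key agreement from noisy secrets}

\begin{definition}[Error model and sources]
An \emph{error model} consists of finite sets $\cX$ and $\cY$, with $Q=|\cX|\ge2$, and lists $\cR(y)\subseteq\cX$ for $y\in\cY$ whose union is $\cX$. Elements $x,x'$ are \emph{confusable}, written $x\approx x'$, if some list contains both. In particular $x\approx x$. Put
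\[
\deg(x)=|\{x':x'\approx x\}|,\qquad D=\max_x\deg(x),\qquad N=\sum_x\deg(x).
\]
For an integer $0\le m\le\log Q$, an \emph{$m$-source} is a distribution $P_{XYZ}$ with $\Hmin(X|Z)\ge m$ under which $X\in\cR(Y)$ always holds.
\end{definition}

Balls of a fixed radius in any finite metric space form an error model. So do the lists $\{x:-\log P_{X|Y}(x|y)\le\nu\}$ of~\cite{PJS23}, on their union. The error that turns $X$ into $Y$ may depend on $X$ and $Z$ in any way. The coins of the parties are independent of the source.

\begin{definition}[Robust OW-SKA~\cite{DKKRS12,PJS23}]\label{def:ska}
A protocol consists of a randomized map $\Alice$ from $\cX$ to pairs $(K,C)\in\{0,1\}^\ell\times\mathcal C$, where $\mathcal C$ is finite, and a function $\Bob:\cY\times\mathcal C\to\{0,1\}^\ell\cup\{\perp\}$. It is an \emph{$(m,\ell,\epsilon,\sigma,\delta)$-protocol} if the following hold.

(i) (reliability) Whenever $x\in\cR(y)$ and $(K,C)\leftarrow\Alice(x)$, we have $\Pr[\Bob(y,C)=K]\ge1-\epsilon$.

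(ii) (secrecy) For every $m$-source, $\Delta(K,C,Z;U_\ell,C,Z)\le\sigma$.

(iii) (robustness) For every $m$-source and every adversary that computes $C'$ from $(C,Z)$, we have $\Pr[C'\ne C,\ \Bob(Y,C')\ne\perp]\le\delta$.

The protocol is \emph{post-application robust} if (iii) holds when the adversary also receives $K$.
\end{definition}

Our constructions are post-application robust. Our impossibility results assume only (i)--(iii).

\begin{definition}[One-time MAC for one bit]\label{def:mac}
A MAC consists of tag distributions $W_j(\cdot|x)$ on a finite set, for $j\in\{0,1\}$ and $x\in\cX$, and a function $\ver(y,j,a)\in\{acc,rej\}$. It is an \emph{$(m,\epsilon,\delta)$-MAC} if the following hold for both values of $j$.

(i) Whenever $x\in\cR(y)$ and $T\leftarrow W_j(\cdot|x)$, we have $\Pr[\ver(y,j,T)=acc]\ge1-\epsilon$.

(ii) For every $m$-source and every adversary that computes $T'$ from $Z$ and $T\leftarrow W_j(\cdot|X)$, we have $\Pr[\ver(Y,1-j,T')=acc]\le\delta$.
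\end{definition}

\section{Design and analysis of a protocol for every error model}\label{sec:general}

Let $\lambda\ge1$ and $\ell\ge1$ be integers with
\begin{equation}\label{eq:len}
\ell\le\min\{2m-\log N,\ m-\log D\}-3\lambda-\log\log Q-13 .
\end{equation}
Put $v=\lceil\max\{\log N-m,\log D\}\rceil+\lambda+5$ and $A=8\log Q+3$. Since $A\le16\log Q$,
\begin{equation}\label{eq:par}
N2^{-v-m}\le2^{-\lambda-5},\qquad D2^{-v}\le2^{-\lambda-5},\qquad A2^{v+\ell-m}\le2^{-2\lambda-3}.
\end{equation}
In particular $2^{v+\ell}\le2^m\le Q$.

\subsection{The protocol}

Let $\cS$ be a set of $Q^3$ seeds. The protocol uses functions $h:\cX\times\cS\to\{0,1\}^v$ and $h':\cX\times\cS\to\{0,1\}^\ell$, chosen in Lemma~\ref{lem:hash}. They are fixed and public, and the source may depend on them. A seed $s$ is \emph{bad for $x$} if $h(x',s)=h(x,s)$ for some $x'\approx x$ with $x'\ne x$.

\begin{construction}\label{con:general}
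\leavevmode

$\Alice(x)$: Choose $s$ uniformly among the seeds that are not bad for $x$. Output the key $h'(x,s)$ and the message $(s,h(x,s))$.

$\Bob(y,(s,u))$: If exactly one $\hat x\in\cR(y)$ has $h(\hat x,s)=u$, output $h'(\hat x,s)$. Otherwise output $\perp$.
\end{construction}

\subsection{Relation with~\cite{PJS23}}

Apart from the exclusion of bad seeds, this is the form of the protocol in~\cite{PJS23}, which builds on~\cite{SPS20}. There $h$ is a polynomial, and the analysis, revised in~\cite{PSJS24}, concerns memoryless sources and the probability of guessing Bob's verification key. We instead choose $h$ so that few preimages of one message are confusable with a preimage of any other message. This property does not mention $Y$, so it holds however the errors depend on the secret.

\subsection{The hash functions}

For a message $c=(s,u)$, let
\[
\Gamma(c)=\{x:\ x\approx x'\text{ for some }x'\text{ with }h(x',s)=u\}.
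\]
If $x\in\cR(y)$ and $\Bob(y,c)\ne\perp$, then $x\in\Gamma(c)$.

\begin{lemma}\label{lem:hash}
There are functions $h,h'$ with the following properties.

(a) For each $x$, the fraction of seeds that are bad for $x$ is at most $\gamma=2^{-\lambda-3}$.

(b) For each message $c'$, $|\Gamma(c')|\le2N2^{-v}+DA$.

(c) For all messages $c'\ne(s,u)$ and all keys $k$,
\[
|\{x\in\Gamma(c'):h(x,s)=u,\ h'(x,s)=k\}|\le4|\Gamma(c')|2^{-v-\ell}+A .
\]

(d) For uniform $S$, the pair $(f,g)=(h,h')$ satisfies the collision hypothesis of Lemma~\ref{lem:lhl} with $\eta=1/Q$.
\end{lemma}

\begin{proof}
Choose all values of $h$ and $h'$ independently and uniformly.

(a) For fixed $x$, seeds are bad independently, each with probability at most $D2^{-v}$. By Lemma~\ref{lem:tail}, except with probability $2^{-A}$ the bad fraction is at most $2D2^{-v}+A/Q^3$. This is at most $\gamma$ by~\eqref{eq:par}.

(b) For $c'=(s',u')$ we have $|\Gamma(c')|\le\sum_{x'}\deg(x')\one[h(x',s')=u']$. The sum has mean $N2^{-v}$. Dividing it by $D$ and applying Lemma~\ref{lem:tail} gives the bound except with probability $2^{-A}$.

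(c) Let $c'=(s',u')$, and condition on the set $\{x':h(x',s')=u'\}$. This fixes $\Gamma(c')$. The events $\{h(x,s)=u,\ h'(x,s)=k\}$ remain independent for different $x$. If $s\ne s'$, each has probability $2^{-v-\ell}$. If $s=s'$, then $u\ne u'$, and each has probability $0$ or $2^{-\ell}/(2^v-1)\le2^{1-v-\ell}$. Lemma~\ref{lem:tail} again gives the bound except with probability $2^{-A}$.

(d) Fix $h$ and $x\ne x'$. The variables
\[
\one[h(x,s)=h(x',s)]\,\big(\one[h'(x,s)=h'(x',s)]-2^{-\ell}\big),\qquad s\in\cS,
\]
are independent, have mean zero, and lie in an interval of length one. Their average exceeds $1/Q$ with probability at most $\exp(-2Q)$.

Each of (a)--(c) has at most $Q^8$ instances. The total failure probability is at most $3Q^82^{-A}+Q^2\exp(-2Q)<1$.
\end{proof}

\subsection{Security and robustness}

\begin{theorem}[Achievability]\label{thm:general}
In every error model, if the integers $\lambda,\ell\ge1$ satisfy~\eqref{eq:len}, then Construction~\ref{con:general} is a post-application robust $(m,\ell,0,2^{-\lambda},2^{-\lambda})$-protocol.
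\end{theorem}

\begin{proof}
\emph{Reliability.} All elements of $\cR(y)$ are confusable with $x$, and the seed is not bad for $x$. So $x$ is the only match.

For the other two properties, first let Alice choose $s$ uniformly from all of $\cS$. By Lemma~\ref{lem:hash}(a), this changes the law of $(X,Y,Z,S)$ by at most $\gamma$ in statistical distance.

\emph{Secrecy.} By Lemmas~\ref{lem:lhl} and~\ref{lem:hash}(d), the distance in Definition~\ref{def:ska}(ii) is at most $\frac12\sqrt{2^{v+\ell+1-m}}\le2^{-\lambda-2}$. Returning to the actual seed adds at most $2\gamma$.

\emph{Robustness.} We may assume that Eve is deterministic. Fix $z$ and $s$. For each of the $2^{v+\ell}$ pairs $(u,k)$ that she may see, she chooses one message $c'$. She succeeds only if $c'\ne(s,u)$ and $x\in\Gamma(c')$. By Lemma~\ref{lem:hash}(b) and (c), the number of $x$ for which she can succeed is at most
\[
4(2N2^{-v}+DA)+A2^{v+\ell}\le8N2^{-v}+2A2^{v+\ell}.
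\]
Multiply by $\max_x\Pr[X=x|Z=z]$, and average over $z$ and $s$. By~\eqref{eq:par}, her success probability is at most $2^{-\lambda-2}+2^{-2\lambda-2}$. After adding $\gamma$, it is still below $2^{-\lambda}$.
\end{proof}

\section{Optimality of the entropy requirement}\label{sec:lower}

\subsection{A lower bound for MACs with noisy keys}

The idea is clearest for deterministic tags and $\epsilon=0$, where it extends the view in~\cite{DS02} of a key as an edge between two tags. Let $B_j(a)$ be the set of $x$ whose tag for the bit $j$ is $a$. Let $n_j(a)$ be the largest number of elements of $B_j(a)$ that are confusable with some element of a single set $B_{1-j}(a')$. At most $n_0(a_0)n_1(a_1)$ confusable pairs lie in $B_0(a_0)\times B_1(a_1)$. Hence
\[
N\le\Big(\sum_an_0(a)\Big)\Big(\sum_an_1(a)\Big).
\]
One of the two factors is at least $\sqrt N$. It counts a set of secrets on which, with suitable errors, the tag that Eve sees tells her a valid forgery.

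With randomized tags this set would depend on Alice's coins, whereas the source must be fixed first. We therefore build the source as a union of randomly chosen pieces, each with its own forged tag. Eve uses Alice's tag to guess the piece. The analysis of that guess follows the posterior sampling and Poisson methods of one-shot information theory~\cite{YAG13,LA21}.

\begin{theorem}[Impossibility]\label{thm:mac}
In every error model, if $m\le m^*-9$ and $\epsilon\le1/8$, then every $(m,\epsilon,\delta)$-MAC has $\delta>1/4$.
\end{theorem}

\begin{proof}
Put $M=2^m$. For each pair $x\approx x'$, fix an element $y(x,x')$ whose list contains both.

Suppose first that $D\ge M$. Take $x^*$ of degree $D$, let $X$ be uniform on $\{x:x\approx x^*\}$, let $Y=y(X,x^*)$, and let $Z$ be constant. Eve sends a sample of $W_1(\cdot|x^*)$, which is accepted with probability at least $7/8$.

From now on $D<M$. Then $m^*=\frac12\log N$, so
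\begin{equation}\label{eq:N}
N\ge2^{18}M^2,\qquad \deg(x)/N\le2^{-18}/M\quad\text{for all }x .
\end{equation}

\emph{Step 1: choosing the bit to attack.} Let $(X_0,X_1)$ be uniform on the $N$ confusable pairs. Draw $T_j\leftarrow W_j(\cdot|X_j)$ with independent coins, and let $P_j$ be the law of $T_j$. For a tag $a$ and $\theta>0$, put
\[
F_j(x,a)=\Pr[X_j=x,\ T_{1-j}=a],\qquad L_j(a,\theta)=\{x:F_j(x,a)>\theta\}.
\]
With fresh coins, draw $\Theta_j$ uniformly from $(0,F_j(X_j,T_{1-j}))$, and put $S_j=L_j(T_{1-j},\Theta_j)$. Then $X_j\in S_j$.

For $S\subseteq\cX$, write $W_j(a|S)=\sum_{x\in S}W_j(a|x)$. Call $(a,S)$ \emph{$j$-heavy} if
\[
W_j(a|S)>64M\,P_j(a).
\]
Fix tags $a_0,a_1$. The sets $L_j(a_{1-j},\theta)$ are nested as $\theta$ varies, and one of them is empty. Let $A_j(a_0,a_1)$ be the largest such set $S$ for which $(a_j,S)$ is not $j$-heavy. If $(T_j,S_j)$ is not $j$-heavy, then $X_j\in S_j\subseteq A_j(T_0,T_1)$. Every pair $(x_0,x_1)$ has probability at most $1/N$. So the probability that this happens for both values of $j$ is at most
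\[
\frac1N\sum_{a_0,a_1}W_0\big(a_0|A_0(a_0,a_1)\big)\,W_1\big(a_1|A_1(a_0,a_1)\big)
\le\frac{(64M)^2}{N}\sum_{a_0,a_1}P_0(a_0)P_1(a_1)\le\frac1{64}.
\]
After exchanging the two bits if necessary, we may assume that $(T_0,S_0)$ is $0$-heavy with probability at least $63/128$.

\emph{Step 2: the pieces.} A \emph{piece} is a value $e=(a_e,S_e)$ that $(T_1,S_0)$ takes with positive probability. There are finitely many. Let $w_e$ be the Lebesgue measure of $\{\theta>0:L_0(a_e,\theta)=S_e\}$. The joint density of $(X_0,T_1,\Theta_0)$ at $(x,a,\theta)$ is $\one[\theta<F_0(x,a)]$. Given $X_0$, the tag $T_0$ is independent of $(T_1,\Theta_0)$. Therefore
\begin{equation}\label{eq:joint}
\Pr[(T_1,S_0)=e,\ X_0=x,\ T_0=a]=w_e\one[x\in S_e]\,W_0(a|x).
\end{equation}
Taking marginals gives
\begin{equation}\label{eq:marg}
\sum_ew_e\one[x\in S_e]=\frac{\deg(x)}N,\qquad\sum_ew_eW_0(a|S_e)=P_0(a).
\end{equation}

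For $x\in S_e$, choose $y_{x,e}$ with $x\in\cR(y_{x,e})$, and with $\ver(y_{x,e},1,a_e)=acc$ whenever such a choice exists. Call $(e,x,a)$ \emph{good} if $x\in S_e$, the pair $(a,S_e)$ is $0$-heavy, and $\ver(y_{x,e},1,a_e)=acc$. The list of $y(X_0,X_1)$ contains both $X_0$ and $X_1$. By Definition~\ref{def:mac}(i), this reading accepts $T_1$ with probability at least $7/8$. Step 1 and~\eqref{eq:joint} now give
\begin{equation}\label{eq:good}
\sum_{(e,x,a)\text{ good}}w_eW_0(a|x)\ge\frac{63}{128}-\frac18=\frac{47}{128}.
\end{equation}

\emph{Step 3: the source and the attack.} For a vector $\nu=(\nu_e)$ of nonnegative integers, put
\[
\alpha(x)=\sum_e\nu_e\one[x\in S_e],\qquad\beta(a)=\sum_e\nu_eW_0(a|S_e),\qquad V=\{x:\alpha(x)>0\}.
\]
Let $X$ be uniform on a superset of $V$ of size $\max\{|V|,M\}$, and let $Z$ be constant. If $X=x\in V$, choose a piece $e$ with probability $\nu_e\one[x\in S_e]/\alpha(x)$, and set $Y=y_{x,e}$. Otherwise take any $Y$ whose list contains $x$. This is an $m$-source.

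On seeing a tag $a$ for the bit $0$, Eve chooses a piece $e$ with probability $\nu_eW_0(a|S_e)/\beta(a)$, and sends $a_e$ as a tag for the bit $1$. If $\beta(a)=0$, she sends anything. She succeeds if she chooses the same piece as the source and $(e,x,a)$ is good. Since $\nu_e^2\ge\nu_e$, Definition~\ref{def:mac}(ii) implies that, for every $\nu$,
\begin{equation}\label{eq:attack}
\delta\,(|V|+M)\ge\sum_{(e,x,a)\text{ good}}\nu_e\,W_0(a|x)\,\frac1{\alpha(x)}\,\frac{W_0(a|S_e)}{\beta(a)} .
\end{equation}
Terms with $\nu_e=0$ are read as zero.

\emph{Step 4: averaging.} Let the $\nu_e$ be independent Poisson variables with means $8Mw_e$. By~\eqref{eq:N} and~\eqref{eq:marg},
\[
\E|V|\le8M,\qquad\E\alpha(x)\le2^{-15},\qquad\E\beta(a)=8MP_0(a).
\]
The Poisson law satisfies $\E[\nu_eG(\nu)]=8Mw_e\,\E[G(\nu+\one_e)]$ for every $G\ge0$, where $\one_e$ is the unit vector at $e$. Adding $\one_e$ raises $\alpha(x)$ by $1$ for $x\in S_e$, and raises $\beta(a)$ by $W_0(a|S_e)$. So the term of~\eqref{eq:attack} for a good triple has expectation
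\[
8Mw_eW_0(a|x)\;\E\left[\frac1{1+\alpha(x)}\cdot\frac1{1+\beta(a)/W_0(a|S_e)}\right].
\]
Heaviness gives $\E\beta(a)/W_0(a|S_e)\le1/8$. Also $\frac1{(1+p)(1+q)}\ge1-p-q$ for $p,q\ge0$. Hence the last expectation is at least $7/8-2^{-15}$. Taking expectations in~\eqref{eq:attack} and using~\eqref{eq:good}, we obtain
\[
9M\delta\ge8M\cdot\frac{47}{128}\Big(\frac78-2^{-15}\Big),
\]
and so $\delta>0.28$.
\end{proof}

\subsection{The threshold for key agreement}

The next statement follows by the standard conversion of a key agreement protocol into a MAC.

\begin{corollary}\label{cor:ska}
If $m\le m^*-9$, there is no $(m,\ell,\epsilon,\sigma,\delta)$-protocol with $\ell\ge6$ and $\epsilon,\sigma,\delta\le1/80$.
\end{corollary}
\begin{proof}
Let $K_0,K_1$ be the first two three-bit blocks of the key. Use $(C,K_j)$ as the tag for $j$. Accept a tag $(c,k)$ for $j$ if $\Bob(y,c)$ is a key whose block $j$ is $k$. Honest tags are rejected with probability at most $\epsilon$.

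Suppose that a forger sees $(Z,C,K_j)$ and outputs $(C',k')$. She succeeds with $C'\ne C$ with probability at most $8\delta$, because an adversary against robustness can guess $K_j$ and run her. If she succeeds with $C'=C$, then either $\Bob(Y,C)\ne K$ or $k'=K_{1-j}$. These events have probabilities at most $\epsilon$ and $1/8+\sigma$. The total is at most $1/4$, contradicting Theorem~\ref{thm:mac}.
\end{proof}

\begin{corollary}[Binary Hamming errors]\label{cor:bin}
Fix $0\le\tau<1/4$ and $0<\rho\le1$. Let $\cX=\cY=\{0,1\}^n$, let the lists be the Hamming balls of radius $t=\lfloor\tau n\rfloor$, and let $m=\lfloor\rho n\rfloor$.

(i) If $\rho>(1+h_2(2\tau))/2$, there are post-application robust protocols with $\epsilon=0$, $\sigma,\delta\to0$ and $\ell/n\to2\rho-1-h_2(2\tau)$.

(ii) If $\rho<(1+h_2(2\tau))/2$, then for large $n$ there is no protocol with $\ell\ge6$ and $\epsilon,\sigma,\delta\le1/80$.
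\end{corollary}
\begin{proof}
Two strings are confusable exactly when their distance is at most $2t$. Thus $\log D=(h_2(2\tau)+o(1))n$ and $N=2^nD$. It follows that $m^*=\frac12\log N$ and $2m-\log N\le m-\log D$. Apply Theorem~\ref{thm:general} with $\lambda=\lceil\sqrt n\,\rceil$, and Corollary~\ref{cor:ska}.
\end{proof}

\subsection{Comparison with other constructions}

With a linear code of redundancy $k$ that corrects $\tau n$ errors, the construction of~\cite{DKKRS12} extracts roughly $2m-n-k-2nh_2(\tau)$ bits. The post-application construction of~\cite{KR08} extracts at most half as many. For a code on the Gilbert--Varshamov bound, these analyses need an entropy rate that exceeds the true threshold by at least $h_2(\tau)$. At $\tau=0.05$ they then give no key even from a uniform secret, while the threshold is about $0.73$. On the other hand, those constructions are efficient whenever the code is, and Construction~\ref{con:general} uses tables of exponential size.

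\section{An efficient protocol with optimal rate for large alphabets}\label{sec:large}

In this section $\cX=\cY=(\{0,1\}^b)^n$, and $\cR(y)$ is the set of words that differ from $y$ in at most $t$ symbols, where $2t<n$. Write $d=nb-m$ for the entropy deficiency.

\subsection{The protocol}

Every symbol of $x$ authenticates the reconciliation message separately, and Bob checks these tags with his own uncorrected symbols. If $n-t$ tags pass, then at least $n-2t$ of them were checked with Alice's symbols. This check does not depend on what Bob decodes from a forged message.

Let $\lambda\ge1$ be an integer, and let $r\in\{t,2t\}$. Put
\[
u=\lambda+\lceil\log(10nb)\rceil,\qquad v=\Big\lceil\frac{d+3nu}{n-2t}\Big\rceil,\qquad
\ell=m-rb-(n-r)v-(3n+2)u,\qquad\ell'=\ell+2u .
\]
Assume that $2v\le b$ and $\ell\ge1$. Then $b-v\ge v\ge3u$ and $\ell'\le n(b-v)$.

Split each symbol as $x_i=(w_i,p_i)$, with $w_i\in GF(2^{b-v})$ and $p_i\in GF(2^v)$. Put $a_i=[w_i]_{1\cdots v}\in GF(2^v)$ and $w=(w_1,\dots,w_n)$. Let $\bar w_i,\bar p_i,\bar a_i$ be the corresponding parts of $y_i$. Let $\syn(w)$ be the $r$-symbol syndrome of $w$ for an $[n,n-r]$ Reed--Solomon code over $GF(2^{b-v})$. For a bit string $B$, define
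\[
\phi_B(\xi)=\sum_{j=1}^{|B|}B_j\,\xi^{j+1}\in GF(2)[\xi].
\]

\begin{construction}\label{con:large}
\leavevmode

$\Alice(x)$:
\begin{enumerate}
\item Choose independent uniform seeds $s_0\in GF(2^{b-v})$, $s_*\in GF(2^{n(b-v)})$ and $s_1,\dots,s_n\in GF(2^v)$.
\item Compute the fingerprints $f_i=[s_0w_i]_{1\cdots u}$ and the body $B=(s_0,s_*,\syn(w),f_1,\dots,f_n)$.
\item Compute the tags $g_i=\phi_B(a_i)+s_ia_i+p_i$. Put $c_0=(B,s_1,\dots,s_n,g_1,\dots,g_n)$.
\item Viewing $w$ as an element of $GF(2^{n(b-v)})$, parse $[s_*w]_{1\cdots\ell'}$ as $(k,\alpha,\beta)$ with $\alpha,\beta\in GF(2^u)$.
\item Output the key $k$ and the message $(c_0,g_0)$, where $g_0=\phi_{c_0}(\alpha)+\beta$.
\end{enumerate}

$\Bob(y,(c_0,g_0))$, who outputs $\perp$ if any step fails:
\begin{enumerate}
\item Check that $g_i=\phi_B(\bar a_i)+s_i\bar a_i+\bar p_i$ for at least $n-t$ indices $i\in\{1,\dots,n\}$.
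\item Decode $\hat w$ from $\bar w$ and the syndrome. If $r=2t$, correct up to $t$ errors. If $r=t$, erase the symbols with $[s_0\bar w_i]_{1\cdots u}\ne f_i$, and correct up to $t$ erasures.
\item Compute $(k,\alpha,\beta)$ from $\hat w$, check that $g_0=\phi_{c_0}(\alpha)+\beta$, and output $k$.
\end{enumerate}
\end{construction}

All fields of the message have fixed lengths. Since $r<n$, we have $|B|\le3nb$ and $|c_0|\le4nb$. So every polynomial above has degree at most $5nb$. Both algorithms run in time polynomial in $nb$, including the construction of the fields~\cite{Sho90}.

Masking a polynomial tag with part of the secret, and counting the secrets that are consistent with a transcript, follow~\cite{DKKRS12,KR08}. Keying a final tag with extracted bits follows~\cite{CDFPW08}. Using fingerprints to turn errors into erasures is a standard device.

\subsection{Security and robustness}

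\begin{theorem}[Efficient protocol]\label{thm:large}
If $2v\le b$ and $\ell\ge1$, then Construction~\ref{con:large} is a post-application robust $(m,\ell,2^{-\lambda},2^{-\lambda},2^{-\lambda})$-protocol. If $r=2t$, it has $\epsilon=0$.
\end{theorem}

\begin{proof}
\emph{Reliability.} The tags pass at all positions where $x_i=y_i$. For $r=2t$, decoding always returns $w$. For $r=t$, it returns $w$ unless some $\bar w_i\ne w_i$ has the same fingerprint as $w_i$. This has probability at most $t2^{-u}$.

\emph{Secrecy.} Let $f$ consist of the syndrome, the fingerprints and $g_1,\dots,g_n$. Then $f$ and the seeds together make up $c_0$. The length of $f$ is $\pi=r(b-v)+nu+nv$, and
\begin{equation}\label{eq:pi}
\pi+\ell'=m-2nu .
\end{equation}
We check the hypothesis of Lemma~\ref{lem:lhl} for $f$ and $[s_*w]_{1\cdots\ell'}$, with $\eta=0$. Let $x\ne x'$. If $w=w'$, then some $p_i\ne p'_i$, so the tags differ and $f$ never collides.

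Let $w\ne w'$, and fix $s_0$ and $s_*$. Whether the syndromes and fingerprints agree does not depend on $s_*$. If they agree, the two bodies are equal. The $i$th tags then agree with probability $2^{-v}$ over $s_i$ if $a_i\ne a'_i$, and with probability $\one[p_i=p'_i]$ otherwise, independently for different $i$. So the event that $f$ collides is independent of $s_*$. The event $[s_*w]_{1\cdots\ell'}=[s_*w']_{1\cdots\ell'}$ depends only on $s_*$, and has probability $2^{-\ell'}$. This proves the hypothesis, and therefore
\begin{equation}\label{eq:sec}
\Delta\big((k,\alpha,\beta),c_0,Z;\ U_{\ell'},c_0,Z\big)\le\sigma_0:=\tfrac12\,2^{-nu}.
\end{equation}
The tag $g_0$ is a function of $(c_0,\alpha,\beta)$. By the triangle inequality, secrecy holds with $\sigma=2\sigma_0$.

\emph{Robustness.} Let $B',c'_0,s'_i,g'_i$ be the parts of the forged message. We may assume that Eve is deterministic.

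\textbf{Case 1:} $B'\ne B$. Fix $z$ and the seeds. Eve's forgery is determined by the \emph{view} $(f,k,\alpha,\beta)$, which has at most $2^{\pi+\ell'}$ values. If Bob accepts, there is a set $I$ of $n-2t$ positions at which $x_i=y_i$ and the forged tag passes. For $i\in I$, the element $a_i$ is then a root of
\[
\phi_B(\xi)+\phi_{B'}(\xi)+(s_i+s'_i)\xi+g_i+g'_i .
\]
This polynomial is determined by the view, and has a nonzero term of degree at least two. So for each view and each $I$, there are at most $(5nb)^n$ possible values of $(a_i)_{i\in I}$. Once these are fixed, $w$ lies in a coset of the binary subspace
\[
\mathcal K_I=\{w:\ \syn(w)=0,\ \ a_i=0\text{ for }i\in I,\ \ [s_*w]_{1\cdots\ell'}=0\}.
\]
Moreover, $w$ and the view determine every $p_i$, and hence $x$.

The Reed--Solomon code projects onto any $n-2t\le n-r$ coordinates. So the first two conditions define a binary space of dimension $j=(n-r)(b-v)-(n-2t)v$. A nonzero $w$ satisfies the third condition with probability $2^{-\ell'}$ over $s_*$. Thus $\E|\mathcal K_I|\le1+2^{j-\ell'}$.

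There are at most $2^n$ sets $I$, and $(10nb)^n\le2^{nu}$. The number of $x$ on which Eve can succeed, averaged over the seeds, is therefore at most $2^{nu}(2^{\pi+\ell'}+2^{\pi+j})$. Multiply by $\max_x\Pr[X=x|Z=z]$ and average over $z$. Using~\eqref{eq:pi} and $\pi+j=nb+nu-(n-2t)v$, we find that this case contributes at most
\[
2^{-nu}+2^{d+2nu-(n-2t)v}\le2^{1-nu}.
\]

\textbf{Case 2:} $B'=B$. Bob's decoding step uses only $y$ and the body. Outside an event of probability $t2^{-u}$, he either rejects or recovers Alice's $(\alpha,\beta)$. He then accepts a changed message only if $c'_0\ne c_0$ and
\[
\phi_{c_0}(\alpha)+\phi_{c'_0}(\alpha)+g_0+g'_0=0 .
\]
If $(k,\alpha,\beta)$ were uniform and independent of $(c_0,Z)$, then $\alpha$ would be uniform given $(k,c_0,g_0,Z)$. This nonzero polynomial would then vanish at $\alpha$ with probability at most $5nb\,2^{-u}$. By~\eqref{eq:sec}, the true probability is larger by at most $\sigma_0$.

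The two cases together give $\delta\le(3+t+5nb)2^{-u}\le10nb\,2^{-u}\le2^{-\lambda}$.
\end{proof}

For $n=1$ and $t=0$ the key length is $2m-b-8u$, and $\ell\ge1$ implies $2v\le b$. So an errorless $b$-bit secret yields $2m-b-O(\lambda+\log b)$ bits with post-application robustness, compared with about $m-b/2$ in~\cite{KR08}.

\subsection{Optimality of the key rate}

Robustness forces the message to reveal about $d$ bits on \emph{every} set of $n-2t$ symbols. Secrecy forces it to leave about $\ell+d$ bits of uncertainty on every set of $n-r$ symbols. Han's inequality relates the two.

\begin{lemma}\label{lem:upper}
Consider any $(m,\ell,\epsilon,\sigma,\delta)$-protocol in this error model, with $m\ge2tb$. Let $r=t$; if $\epsilon=0$, one may also take $r=2t$. For an integer $1\le\kappa\le\ell$, put $\zeta=2\epsilon+\sigma+\delta+2^{1-\kappa}$. Then
\[
(1-\zeta)(\ell+d-\kappa)\le\frac{n-r}{n-2t}\,\big(m-2tb+1+\kappa+\zeta nb\big).
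\]
\end{lemma}

\begin{proof}
Let $X$ be uniform on $\cX$, and let $(K,C)\leftarrow\Alice(X)$. Put $K^-=[K]_{1\cdots\kappa}$ and $V=(C,K^-)$.

\emph{Step 1: sets $I$ of size $n-2t$.} For every fixed pair $(c,k^-)$ and every $m$-source with readings $(X',Y)$,
\begin{equation}\label{eq:imp}
\Pr[\Bob(Y,c)\text{ is a key that begins with }k^-]\le\delta+\epsilon+\sigma+2^{-\kappa}.
\end{equation}
To see this, run Alice on $X'$ and let Eve always send $c$. The event in~\eqref{eq:imp} implies that Bob accepts a changed message, or that reliability fails, or that Alice's key begins with $k^-$.

Now obtain $X'$ from $X$ by resampling the $2t$ symbols outside $I$ uniformly. Let $Y$ agree with $X'$ on a fixed set of $t$ of these positions, and with $X$ elsewhere. Then $Y$ is within distance $t$ of both $X$ and $X'$. Let $F$ be the event
\[
P_{X_I|V}(X_I|V)\le2^{2tb-m}.
\]
Condition on $V=(c,k^-)$, and restrict the law of $(X',Y)$ to $F$, without renormalizing. The resulting measure gives each value of $X'$ mass at most $2^{-m}$. As $2^m\le Q$, it can be completed to an $m$-source, with constant $Z$, by adding mass on pairs $(x,x)$. Apply~\eqref{eq:imp} to this source and average over $V$. This gives
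\[
\Pr[F,\ \Bob(Y,C)=K]\le\delta+\epsilon+\sigma+2^{-\kappa}.
\]
The pair $(X,Y)$ is independent of Alice's coins, so reliability implies $\Pr[F]\le\zeta$. Outside $F$, the value $X_I$ lies in a set of size at most $2^{m-2tb}$ that is determined by $V$. Hence
\begin{equation}\label{eq:I}
H(X_I|C)\le\kappa+H(X_I|V)\le\kappa+1+(m-2tb)+\zeta nb .
\end{equation}

\emph{Step 2: a set $J$ of size $n-r$.} There is a function $\psi$ with $\Pr[\psi(X_J,C)=K]\ge1-\epsilon$. For $r=t$, run Bob on $X_J$ padded with zeros. For $r=2t$ and $\epsilon=0$, any two words that agree on $J$ lie in a common list. If both can produce the message $c$, then perfect reliability forces the accompanying keys to be equal. So $K$ is a function of $(X_J,C)$.

Let $G$ be an independent, uniformly random binary linear map from $|J|b$ bits to $d$ bits, and put $Z=(G,G(X_J))$. Then $(X,X,Z)$ is an $m$-source. Define
\[
L(c)=\{x_J:P_{X_J|C}(x_J|c)\ge2^{-(\ell+d-\kappa)}\},\qquad
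\mathcal L=\{\psi(x_J,C):x_J\in L(C),\ G(x_J)=G(X_J)\}.
\]
The set $\mathcal L$ is determined by $(C,Z)$. Since $|L(c)|\le2^{\ell+d-\kappa}$, we have $\E|\mathcal L|\le1+2^{\ell-\kappa}$, and so $\Pr[U_\ell\in\mathcal L]\le2^{1-\kappa}$. On the other hand, $\Pr[K\in\mathcal L]\ge\Pr[X_J\in L(C)]-\epsilon$. Secrecy gives $\Pr[X_J\in L(C)]\le\zeta$, and hence
\begin{equation}\label{eq:J}
H(X_J|C)\ge(1-\zeta)(\ell+d-\kappa).
\end{equation}

The lemma follows from~\eqref{eq:han} with $j=n-2t$, together with~\eqref{eq:I} and~\eqref{eq:J}.
\end{proof}

\begin{theorem}[Optimal key rate]\label{thm:rate}
Fix $0\le\tau<1/2$ and $0<\rho\le1$. Consider any sequence of parameters with $b/\log(2n)\to\infty$, $t/n\to\tau$ and $m/(nb)\to\rho$, and sequences of protocols with $\epsilon,\sigma,\delta\to0$.

(i) If $\rho<1/2+\tau$, then every such sequence eventually has $\ell\le5$.

(ii) If $\rho>1/2+\tau$, then the largest possible value of $\limsup\ell/(nb)$ is
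\[
R=\rho-\tau-\frac{(1-\tau)(1-\rho)}{1-2\tau}.
\]
Among protocols with $\epsilon=0$, it is $R_0=2\rho-1-2\tau$. Construction~\ref{con:large} attains both values as limits, with post-application robustness.
\end{theorem}

\begin{proof}
(i) Every word is confusable with at least $2^{2tb}$ words, so $m^*\ge(n/2+t)b$. Apply Corollary~\ref{cor:ska}.

(ii) Let $\theta=\lim r/n\in\{\tau,2\tau\}$, and put
\[
R(\theta)=(1-\theta)\frac{\rho-2\tau}{1-2\tau}-(1-\rho).
\]
Then $R(\tau)=R$, $R(2\tau)=R_0$ and $R\ge R_0>0$.

For the upper bound, take $\kappa=\lceil\sqrt b\,\rceil$. Terms of the sequence with $\ell<\kappa$ have rate $o(1)$. For the others, Lemma~\ref{lem:upper} applies with $\zeta\to0$, and gives $\ell/(nb)\le R(\theta)+o(1)$.

For the lower bound, take $\lambda=\lceil\sqrt b\,\rceil$ in Theorem~\ref{thm:large}. Then $u=o(b)$ and $v/b\to(1-\rho)/(1-2\tau)<1/2$. So $2v\le b$ eventually, and
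\[
\frac{\ell}{nb}\to\rho-\theta-\frac{(1-\theta)(1-\rho)}{1-2\tau}=R(\theta).\qedhere
\]
\end{proof}

\section{Concluding remarks}\label{sec:end}

For protocols that rely only on min-entropy and closeness, the feasibility of robust OW-SKA is decided by the two counts $N$ and $D$, up to $O(\lambda+\log\log Q)$ bits of entropy. For Hamming errors over large alphabets we also found the optimal key rate, except at $\rho=1/2+\tau$, and post-application robustness costs no rate there.

Two problems remain open for bit flips. We know the exact threshold, but not the optimal key rate above it. We also do not know a polynomial-time protocol that works down to the entropy rate $(1+h_2(2\tau))/2$ when $\tau>0$.

\end{document}
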